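\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\R}{\mathcal R}
\newcommand{\RCB}{\mathcal R_{\rm CB}}
\newcommand{\E}{\mathcal E}
\newcommand{\Ncl}{N_{\rm cl}}
\newcommand{\Fsr}{F^{\rm sr}}

\title{A Strong Converse for Local State Transformation\\ with Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local state transformation, two parties use unlimited copies of a bipartite state $\rho$ to prepare a state $\sigma$. Delgosha and Beigi proved that this is impossible, without communication and with vanishing error, unless the hypercontractivity ribbon of $\rho$ is contained in that of $\sigma$. We prove, for all finite-dimensional states, that if this inclusion fails, then every interactive protocol exchanging $k$ qubits has fidelity at most $2^{k-cm}$ with $\sigma^{\otimes m}$, where $c=c(\rho,\sigma)>0$. The same bound holds if a stronger inclusion, between three-dimensional extensions of the ribbons, fails. It also holds if $\sigma$ has larger maximal correlation than $\rho$, in the symmetrically weighted sense. One line of the extended ribbon is a single-letter measure of entanglement, whose converse survives unlimited shared randomness. It gives the exact optimal fidelity of non-interactive purification of isotropic states, for every $m$, in an explicit range of parameters.
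\end{abstract}

\section{Introduction}

Alice and Bob hold as many copies of a state $\rho_{AB}$ as they like, and wish to obtain a state $\sigma_{A'B'}$ by acting on their own shares. The standard way to show that they cannot is to compare the two states through a measure of correlation that takes the same value on $\rho$ and on $\rho^{\otimes n}$. Such an argument assumes that nothing is communicated and that the error tends to zero. Is the obstruction stable? For example, if $m$ copies of $\sigma$ are requested, can $o(m)$ qubits of communication remove it?

To make the question precise, let $F(\tau,\omega)=\|\sqrt\tau\sqrt\omega\|_1$ be the fidelity, and let
\[
F_{m,k}=F_{m,k}(\rho\to\sigma)=\sup_\tau F(\tau,\sigma^{\otimes m}).
\]
Here $\tau$ ranges over the outputs of protocols that start from $\rho^{\otimes n}$, for any $n$, use local channels, and exchange $k$ qubits in total, in any fixed order of directions. We write $\Fsr_{m,k}$ when the parties may also start with an arbitrary separable state, and in particular with shared randomness.

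\subsection{Measures that tensorize}

For classical distributions the two basic measures are maximal correlation~\cite{Wit} and the hypercontractivity ribbon~\cite{AG,KA}. Delgosha and Beigi~\cite{DB} defined two quantum ribbons: $\R$, based on super-operator norms, and $\RCB$, based on completely bounded norms. Their main result \cite[Corollaries 11 and 12]{DB} gives
\begin{equation}\label{eq:DB}
F_{1,0}(\rho\to\sigma)=1\quad\Longrightarrow\quad \R(\rho)\subseteq\R(\sigma)\ \text{ and }\ \RCB(\rho)\subseteq\RCB(\sigma).
\end{equation}
Beigi introduced a quantum maximal correlation~\cite{B13} and a variant, maximal entanglement, that ignores shared randomness~\cite{B14}. George and Tomamichel~\cite{GT} obtained a one-parameter family of tensorizing maximal correlations. We denote its symmetric member by $\mu$; see~\eqref{eq:mu}. Qin and Yao~\cite{QY} proved that approximate transformation is decidable when the resource is a noisy maximally entangled state. These results concern protocols without communication.

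\subsection{Communication}

The closest earlier lower bounds on communication treat particular targets. Liu, Courtade, Cuff and Verd\'u~\cite{LCCV} smoothed Brascamp--Lieb inequalities to obtain strong converses for generating common randomness from classical sources, with one communicating party. Dong and Yao~\cite{DY} proved a linear lower bound on one-way communication for generating common randomness from depolarized EPR pairs. Kundu and Lalonde~\cite{KL} proved a linear lower bound on two-way classical communication for distilling EPR pairs, under several noise models, when the maximal correlation is below $0.36$. Without communication, Ambainis and Yang~\cite{AY} showed that from pairs with depolarizing probability $\epsilon$ the best overlap with one EPR pair lies between $1-3\epsilon/4$ and $1-\epsilon/2$.

\subsection{The extended ribbon and its strong converse}

We strengthen~\eqref{eq:DB} by weakening its hypothesis and adding to its conclusion. Interpolating between the norm that defines $\R$ and a norm adapted to separable states, we define a set $\E(\rho)$ of triples $(p,q',\theta)$. Its face $\theta=0$ is $\R(\rho)$. Its line $p=q'=2$ is a set $\Theta(\rho)\subseteq[0,1]$ determined by a single copy of $\rho$. Our main result, Theorem~\ref{thm:main}, states that for all finite-dimensional $\rho$ and $\sigma$,
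\begin{align*}
\E(\rho)\not\subseteq\E(\sigma)\ \text{ or }\ \mu(\rho)<\mu(\sigma)&\quad\Longrightarrow\quad F_{m,k}\le 2^{k-cm},\\
\Theta(\rho)\not\subseteq\Theta(\sigma)&\quad\Longrightarrow\quad \Fsr_{m,k}\le 2^{k-cm},
\end{align*}
for all $m,k$ and some $c=c(\rho,\sigma)>0$. Hence the conclusion of~\eqref{eq:DB} already follows from the existence of protocols with $o(m)$ qubits of communication and fidelity $2^{-o(m)}$. The linear order is optimal, since Alice can prepare $\sigma^{\otimes m}$ and send Bob his share.

The theorem adds information even for $m=1$ and $k=0$. It rules out transformations allowed by both ribbons of~\cite{DB}, by the maximal correlations of~\cite{B13,GT}, and by maximal entanglement. For entangled isotropic states it shows that any fixed reduction of the noise needs linear two-way quantum communication, even with shared randomness. When the reduction is not too large, we show that without communication the optimal protocol is to output $m$ of the given copies. We also answer the question of~\cite{DB} whether $\R$ and $\RCB$ can differ: $\RCB$ is trivial for every state that is not a product.

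Section~\ref{sec:pre} collects the tools. Section~\ref{sec:main} defines the extended ribbon and proves the main theorem. Section~\ref{sec:ex} treats examples, and Appendix~\ref{app:CB} computes $\RCB$.

\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are finite dimensional, and a channel is a CPTP map. We regard a bipartite state as acting on the supports of its marginals, so that these have full rank. Restricting the output spaces in this way does not change $F_{m,k}$: a local channel that maps into the support, and fixes the operators living there, cannot decrease the fidelity with the target.

We use Uhlmann's theorem, the fact that $F(\tau,\omega)$ is monotone in $\tau$ for the positive semi-definite order, and
\begin{equation}\label{eq:fid}
F(\tau,\omega)^2\le \tr(\tau G)\,\tr(\omega G^{-1})\qquad(G>0).
\end{equation}
The last inequality is H\"older's inequality for the product $(\sqrt\tau G^{1/2})(G^{-1/2}\sqrt\omega)$.

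\subsection{Weighted norms}

For a full-rank state $\omega$ and $1\le p\le\infty$ put $\|X\|_{p,\omega}=\|\omega^{1/2p}X\omega^{1/2p}\|_p$. These norms are multiplicative on tensor products and invariant under $X\mapsto X^\dagger$, and $\|I\|_{p,\omega}=1$. For a channel $\Phi$ with adjoint $\Phi^*$, the dual form of \cite[Lemma 9]{DB} is
\begin{equation}\label{eq:contr}
\|\Phi^*(X)\|_{p,\omega}\le\|X\|_{p,\Phi(\omega)}.
\end{equation}
Given reference states $\omega_A,\omega_B$, define for an operator $T$ on $AB$
\[
N_{p,q}(T)=\max\big\{|\tr T(X\otimes Y)|:\ \|X\|_{p,\omega_A}\le1,\ \|Y\|_{q,\omega_B}\le1\big\}.
\]
When we take the norm of a state, the references are its own marginals. With $1/q+1/q'=1$, the ribbon of~\cite{DB} is
\[
\R(\rho)=\{(p,q'):\ 1\le p\le q'<\infty,\ N_{p,q}(\rho^{\otimes n})\le1\text{ for all }n\}.
\]
Every ribbon $\R(\rho)$ and $\RCB(\rho)$ contains the diagonal $p=q'$ \cite[Theorem 13]{DB}. In particular $N_{2,2}(\rho)\le1$. The maximal correlation that we use is
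\begin{equation}\label{eq:mu}
\mu(\rho)=\max\big\{|\tr\rho(X\otimes Y)|:\ \tr\rho_AX=\tr\rho_BY=0,\ \|X\|_{2,\rho_A},\|Y\|_{2,\rho_B}\le1\big\}.
\end{equation}
It lies in $[0,1]$ and vanishes exactly on product states. In orthonormal bases of hermitian operators it is the operator norm of a real matrix, so the maximum is attained at hermitian $X,Y$.

A star on a norm denotes its dual for the pairing $\tr(TW)$. The dual of $N_{p,q}$ is the projective tensor norm
\begin{equation}\label{eq:proj}
N_{p,q}^*(W)=\inf\Big\{\sum_j\|X_j\|_{p,\omega_A}\|Y_j\|_{q,\omega_B}:\ W=\sum_jX_j\otimes Y_j\Big\}.
\end{equation}

\subsection{Complex interpolation}

Let $N_0,N_1$ be norms on a finite-dimensional complex space. An \emph{analytic family} is a bounded continuous function $T(z)$ on the strip $0\le\operatorname{Re}z\le1$ that is holomorphic in its interior. For $0<\theta<1$ the interpolated norm is
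\[
N_\theta(T)=\inf\Big\{\max_{b=0,1}\ \sup_{\operatorname{Re}z=b}N_b(T(z)):\ T(\theta)=T\Big\}.
\]
A linear map that is a contraction at both endpoints is a contraction for $N_\theta$. The duality theorem \cite[Section 4.5]{BL} says that $N_\theta^*$ equals the norm interpolated between $N_0^*$ and $N_1^*$. When an argument below is applied with $\theta\in\{0,1\}$, only its estimate at that endpoint is needed.

\subsection{Classical hypercontractivity}

Let $\pi$ be a distribution on a finite set, with least probability $\pi_{\min}>0$, and let $U_rf=rf+(1-r)\mathbb E_\pi f$. The general hypercontractivity theorem \cite[Chapter 10]{OD} implies that, for all $n$ and with norms taken under $\pi^{\otimes n}$,
\begin{equation}\label{eq:HC}
\|U_r^{\otimes n}f\|_2\le\|f\|_p\qquad\text{if }1<p<2\text{ and }0\le r\le\sqrt{\pi_{\min}(p-1)}.
\end{equation}

\section{The extended ribbon}\label{sec:main}

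For a probability measure $e$ on the states of a register, let
\[
|X|_e^2=\int|\tr\xi X|^2\,de(\xi).
\]
Let $\Ncl(T)$ be the infimum of the numbers $c$ for which there are such measures $e$ for $A$ and $f$ for $B$ with
\[
|\tr T(X\otimes Y)|\le c\,|X|_e|Y|_f\qquad\text{for all }X,Y.
\]
This is a norm. Indeed, it is finite because the states span the operator space, and definite because $|X|_e\le\|X\|_\infty$. The triangle inequality follows by mixing the measures in proportion to the two constants and applying Cauchy--Schwarz. Norms of this type, and the duality in Lemma~\ref{lem:dual}, are standard in the theory of Grothendieck's inequality~\cite{Pis12}.

\begin{definition}
For $0\le\theta\le1$ let $N_{p,q,\theta}$ be the norm interpolated between $N_0=N_{p,q}$ and $N_1=\Ncl$. The extended ribbon of $\rho$ is
\[
\E(\rho)=\{(p,q',\theta):\ 1\le p\le q'<\infty,\ 0\le\theta\le1,\ N_{p,q,\theta}(\rho^{\otimes n})\le1\text{ for all }n\}.
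\]
We also put $\Theta(\rho)=\{\theta:(2,2,\theta)\in\E(\rho)\}$.
\end{definition}

By construction, $(p,q',0)\in\E(\rho)$ if and only if $(p,q')\in\R(\rho)$.

\subsection{The extended ribbon under local channels}

\begin{theorem}\label{thm:basic}
{\rm(i)} If $\tau=\Phi\otimes\Psi(\rho^{\otimes n})$ for channels $\Phi,\Psi$, then $\E(\rho)\subseteq\E(\tau)$.

{\rm(ii)} We have $\theta\in\Theta(\rho)$ if and only if $N_{2,2,\theta}(\rho)\le1$. Moreover, $\Theta(\rho\otimes\rho')=\Theta(\rho)\cap\Theta(\rho')$.

{\rm(iii)} If $\rho$ is separable, then $\Theta(\rho)=[0,1]$.
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:contr}, $\Phi\otimes\Psi$ is a contraction for $N_{p,q}$ when the output references are the images of the input references. It is a contraction for $\Ncl$, because $|\Phi^*(X)|_e=|X|_{e'}$ where $e'$ is the image of $e$ under $\Phi$. So it is a contraction for $N_{p,q,\theta}$. Apply this to every tensor power.

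(ii) The seminorms $\|\cdot\|_{2,\omega}$ and $|\cdot|_e$ come from positive semi-definite inner products. Product references and product measures give the tensor products of these inner products. A tensor product of contractive bilinear forms on Hilbert spaces is contractive, so $N_{2,2}$ and $\Ncl$ are submultiplicative under tensor products. Tensoring analytic families shows the same for $N_{2,2,\theta}$. This gives the first claim and the inclusion $\supseteq$. The other inclusion is (i) for partial traces.

(iii) If $\rho=\sum_u\pi_u\,\xi_u\otimes\xi'_u$, then Cauchy--Schwarz gives $\Ncl(\rho)\le1$. Since also $N_{2,2}(\rho)\le1$, the constant family proves the claim.
\end{proof}

\subsection{Product tests}

We will test the output of a protocol with operators of the form $(I+tW)^{\otimes m}$, so we need to bound their dual norms. For a finite family $X=(X_j)$ put $w(X)=\max_\xi\sum_j|\tr\xi X_j|^2$, the maximum being over states.

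\begin{lemma}\label{lem:dual}
$\Ncl^*(W)=\inf\sqrt{w(X)w(Y)}$, where the infimum is over representations $W=\sum_jX_j\otimes Y_j$.
\end{lemma}

\begin{proof}
The inequality $\le$ is Cauchy--Schwarz. For the converse, fix $e,f$ and let
\[
P(W)=\inf\sum_j|X_j|_e|Y_j|_f=\inf\frac12\sum_j\big(|X_j|_e^2+|Y_j|_f^2\big).
\]
The two infima over representations agree, as one sees by rescaling each term. Since $P$ is a seminorm, the Hahn--Banach theorem gives $T$ with $\tr TW=P(W)$ and $|\tr T(X\otimes Y)|\le|X|_e|Y|_f$ for all $X,Y$. Thus $P(W)\le\Ncl^*(W)$.

To each representation associate the function $(\xi,\xi')\mapsto\frac12\sum_j(|\tr\xi X_j|^2+|\tr\xi'Y_j|^2)$ on the compact set of pairs of states. These functions form a convex set: concatenate two representations after multiplying their operators by $\sqrt s$ and $\sqrt{1-s}$. We have shown that, for every probability measure on pairs, the infimum of their integrals is at most $\Ncl^*(W)$. By the minimax theorem, $\inf\frac12(w(X)+w(Y))\le\Ncl^*(W)$. The geometric mean is no larger.
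\end{proof}

The next proof conditions on local measurements one register at a time, an idea used for separable states by Piani~\cite{Piani}.

\begin{lemma}\label{lem:prod}
Let $t\ge0$. If $N_{p,q}^*(W)\le1$, then $N_{p,q}^*((I+tW)^{\otimes m})\le(1+t)^m$ for the tensor powers of the references. If $\Ncl^*(W)\le1$, then
\[
\Ncl^*((I+tW)^{\otimes m})\le(1+t+C_0t^2)^m,
\]
where $C_0$ depends only on the local dimensions of $W$.
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:proj}. For the second we may assume, by continuity, that $\Ncl^*(W)<1$. By Lemma~\ref{lem:dual} and rescaling, $W=\sum_{j=1}^rX_j\otimes Y_j$ with $w(X),w(Y)\le1$. Put $X_0=I$. For $\mathbf j\in\{0,\dots,r\}^m$ with $|\mathbf j|$ nonzero entries, let $X_{\mathbf j}=t^{|\mathbf j|/2}X_{j_1}\otimes\dots\otimes X_{j_m}$, and define $Y_{\mathbf j}$ likewise. Then $(I+tW)^{\otimes m}=\sum_{\mathbf j}X_{\mathbf j}\otimes Y_{\mathbf j}$. By Lemma~\ref{lem:dual} and symmetry, it suffices to bound $\sum_{\mathbf j}|\tr\xi X_{\mathbf j}|^2$ for a state $\xi$ of $m$ registers.

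Fix an informationally complete POVM $\{E_u\}$ on one register, and hermitian operators $R_u$ such that $Z=\sum_u\tr(R_uZ)E_u$ for all $Z$. Let $v(u)=(\tr R_uX_j)_{j=1}^r\in\mathbb C^r$. The bound $w(X)\le1$ has two consequences. First, $\|v(u)\|\le K:=\max_u\|R_u\|_1$. Second, $\|\mathbb E\,v(u)\|\le1$ whenever $u$ is the outcome of the POVM on some state.

Measure all registers of two independent copies of $\xi$, with outcomes $(u_i)$ and $(u_i')$. Expanding the product gives
\[
\sum_{\mathbf j}|\tr\xi X_{\mathbf j}|^2=\mathbb E\prod_{i=1}^m(1+tz_i),\qquad z_i=\langle v(u_i'),v(u_i)\rangle.
\]
Given the outcomes with smaller index, $u_i$ and $u_i'$ are independent outcomes of the POVM on two states. So the conditional mean of $z_i$ has modulus at most $1$. Since $|1+a|\le1+\operatorname{Re}a+|a|^2/2$, the conditional mean of $|1+tz_i|$ is at most $1+t+K^4t^2/2$. Induction on $i$ completes the proof.
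\end{proof}

\subsection{Reduction to exact marginals}

The three lemmas of this subsection hold, with the same proofs, for $\Fsr$. We first remove the communication, using the decomposition of Yao and Kremer~\cite{Yao,Kremer}.

\begin{lemma}\label{lem:comm}
$F_{m,k}\le2^kF_{m,0}$.
\end{lemma}

\begin{proof}
Purify the initial state to $\ket\chi$, and dilate all local channels to isometries. Moving one qubit is the map $\sum_{b=0,1}\bra b_{\rm sender}\otimes\ket b_{\rm receiver}$. Hence the final vector is $\sum_{j=1}^{2^k}(U_j\otimes V_j)\ket\chi$, where $U_j,V_j$ are local contractions. By Uhlmann's theorem, the fidelity of the protocol is the overlap of this vector with some purification $\ket\phi$ of $\sigma^{\otimes m}$.

Enlarge Alice's environment and complete $U_j$ to an isometry $\hat U_j=U_j\otimes\ket0+U_j'\otimes\ket1$, with the flag in that environment. Do the same for Bob. Then
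\[
|\bra\phi U_j\otimes V_j\ket\chi|=|\bra{\phi,0,0}\hat U_j\otimes\hat V_j\ket\chi|\le F_{m,0}.
\]
Now sum over $j$.
\end{proof}

The ribbon inequalities for an output $\tau$ are weighted by its marginals. When the fidelity is small, these may be far from the marginals of the target. The next lemma corrects them by local channels.

\begin{lemma}\label{lem:marg}
Let $\sigma$ have local dimensions at most $D$, let $\omega=\sigma^{\otimes m}$, and let $f=F(\tau,\omega)>0$. There are channels $\Lambda_A,\Lambda_B$ such that $\hat\tau=\Lambda_A\otimes\Lambda_B(\tau)$ has the same marginals as $\omega$, and
\[
F(\hat\tau,\omega)\ge\frac{f^3}{32(m+1)^D}.
\]
\end{lemma}

\begin{proof}
Write $A,B$ for the two sides of $\omega$. Put $K=16/f^2$ and $L=(m+1)^DK$. Let $\bar\tau_A$ be the pinching of $\tau_A$ by the eigenspaces of $\omega_A$. There are at most $(m+1)^D$ eigenspaces, so the pinching inequality~\cite{Hay} gives $\tau_A\le(m+1)^D\bar\tau_A$.

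The operators $\bar\tau_A$ and $\omega_A$ commute. Let $P$ project onto the joint eigenspaces on which $\bar\tau_A\le K\omega_A$. Then
\[
P\tau_AP\le L\omega_A,\qquad\tr(I-P)\omega_A\le1/K.
\]
Define $Q$ in the same way for Bob. Choose purifications $\ket\chi$ of $\tau$ and $\ket\phi$ of $\omega$ with overlap $f$. We have $\|(I-P\otimes Q)\ket\phi\|\le2/\sqrt K=f/2$. Hence $\tau'=(P\otimes Q)\tau(P\otimes Q)$ satisfies
\[
F(\tau',\omega)\ge|\bra\phi P\otimes Q\ket\chi|\ge f/2.
\]
Now set
\[
\Lambda_A(X)=\frac{PXP}{L}+\tr\big[(I-P/L)X\big]\,\frac{\omega_A-P\tau_AP/L}{1-\tr(P\tau_A)/L}.
\]
The last fraction is a state, so $\Lambda_A$ is a channel, and $\Lambda_A(\tau_A)=\omega_A$. Define $\Lambda_B$ similarly. Then $\hat\tau\ge\tau'/L^2$, and therefore $F(\hat\tau,\omega)\ge f/(2L)$.
\end{proof}

Call $\tau$ an \emph{admissible $m$-output} if it can be produced from the resource without communication and has the same marginals as $\sigma^{\otimes m}$.

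\begin{lemma}\label{lem:test}
Suppose that there are a hermitian $W$ and a number $h<\tr\sigma W$ such that every admissible $m$-output satisfies
\begin{equation}\label{eq:test}
\tr\tau(I+tW)^{\otimes m}\le e^{mt(h+o(1))}\qquad(t\downarrow0),
\end{equation}
where the $o(1)$ term does not depend on $m$ or $\tau$. Then $F_{m,0}\le2^{-cm}$ for some $c>0$ and all $m$.
\end{lemma}

\begin{proof}
For small $t$ we have $I+tW>0$ and $\tr\sigma(I+tW)^{-1}=1-t\tr\sigma W+O(t^2)$. Fix a sufficiently small $t$ and use~\eqref{eq:fid} with $G=(I+tW)^{\otimes m}$. This gives $c>0$ such that every admissible $m$-output has fidelity at most $2^{-3cm}$. By Lemma~\ref{lem:marg},
\[
F_{m,0}^3\le32(m+1)^D2^{-3cm}.
\]
Independent repetition of a protocol shows that $F_{m,0}\le F_{jm,0}^{1/j}$. Letting $j\to\infty$ removes the polynomial factor.
\end{proof}

\subsection{The strong converse}

To treat maximal correlation we need one more estimate. For the inner product of $\|\cdot\|_{2,\rho_A}$, the operators on $A$ split orthogonally into multiples of $I$ and operators of mean zero. Accordingly, an operator on $A^n$ has an orthogonal decomposition $X=\sum_{J\subseteq[n]}X^J$. Here $X^J$ lies in the tensor product of the mean-zero spaces on $J$, and acts as the identity elsewhere. Put
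\[
Q_z(X)=\sum_Jz^{|J|}\|X^J\|_{2,\rho_A^{\otimes n}}^2,
\]
and use the same notation on $B^n$. The form $\tr\rho^{\otimes n}(X^J\otimes Y^{J'})$ vanishes for $J\ne J'$. For $J=J'$ it is a tensor product of $|J|$ bilinear forms of norm $\mu(\rho)$. Therefore
\begin{equation}\label{eq:degree}
|\tr\rho^{\otimes n}(X\otimes Y)|\le\sqrt{Q_\lambda(X)Q_\lambda(Y)}\qquad\text{for }\lambda\ge\mu(\rho).
\end{equation}

\begin{lemma}\label{lem:small}
There is $C=C(\rho_A)>0$ such that, for all $n$, all $0\le M\le I$ on $A^n$ and all $0<z\le1/(2C)$,
\[
Q_z(M)\le(\tr\rho_A^{\otimes n}M)^{2-2Cz}.
\]
\end{lemma}

\begin{proof}
Write $\rho_A=\sum_u\pi_u\xi_u$ with $\pi_u>0$ and with states $\xi_u$ that span the operator space. For instance, take $\pi_u\xi_u=\rho_A^{1/2}E_u\rho_A^{1/2}$ for an informationally complete POVM. The map $X\mapsto f_X$, where $f_X(u)=\tr\xi_uX$, is injective, preserves means, and sends $I$ to $1$. Choose $\kappa$ such that $\|X\|_{2,\rho_A}^2\le\kappa\|f_X\|_2^2$ for all $X$.

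On $A^n$ put $f_X(u)=\tr(\xi_{u_1}\otimes\dots\otimes\xi_{u_n})X$. Tensoring the inequality between quadratic forms gives $\|X^J\|_{2,\rho_A^{\otimes n}}^2\le\kappa^{|J|}\|f_{X^J}\|_2^2$. The functions $f_{X^J}$ are orthogonal, and $U_r^{\otimes n}$ multiplies them by $r^{|J|}$. Let $C=\kappa/\pi_{\min}$. Since $0\le f_M\le1$, inequality~\eqref{eq:HC} gives
\[
Q_z(M)\le\|U_{\sqrt{\kappa z}}^{\otimes n}f_M\|_2^2\le\|f_M\|_{1+Cz}^2\le(\mathbb Ef_M)^{2/(1+Cz)}\le(\mathbb Ef_M)^{2-2Cz}.\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\rho$ and $\sigma$ be finite-dimensional bipartite states. Suppose that
\[
\text{\rm(a)}\quad\E(\rho)\not\subseteq\E(\sigma)\qquad\text{or}\qquad\text{\rm(b)}\quad\mu(\rho)<\mu(\sigma).
\]
Then there is $c=c(\rho,\sigma)>0$ such that
\[
F_{m,k}(\rho\to\sigma)\le2^{k-cm}\qquad\text{for all }m\ge1,\ k\ge0.
\]
If {\rm(c)} $\Theta(\rho)\not\subseteq\Theta(\sigma)$, then such a bound holds for $\Fsr_{m,k}(\rho\to\sigma)$.
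\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:comm} and~\ref{lem:test}, it suffices to establish~\eqref{eq:test}.

\smallskip
\emph{Case (a).} Let $(p,q',\theta)\in\E(\rho)\setminus\E(\sigma)$, so that $N_{p,q,\theta}(\sigma^{\otimes r})>1$ for some $r$. Since
\[
F_{m,0}(\rho\to\sigma)^r\le F_{m,0}(\rho\to\sigma^{\otimes r}),
\]
we may assume $r=1$. Take the marginals of $\sigma$ as references. There is $W$ with $N_{p,q,\theta}^*(W)<1$ and $\tr\sigma W>1$. By the duality theorem, $W=W(\theta)$ for an analytic family with
\[
N_{p,q}^*(W(z))\le1\quad(\operatorname{Re}z=0),\qquad\Ncl^*(W(z))\le1\quad(\operatorname{Re}z=1).
\]
Both norms are invariant under the adjoint, by~\eqref{eq:proj} and Lemma~\ref{lem:dual}. Replacing $W(z)$ by $\frac12(W(z)+W(\bar z)^\dagger)$, we may therefore assume that $W$ is hermitian.

Apply Lemma~\ref{lem:prod} to the boundary values of the analytic family $(I+tW(z))^{\otimes m}$. This gives
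\[
N_{p,q,\theta}^*((I+tW)^{\otimes m})\le(1+t+C_0t^2)^m,
\]
with the marginals of $\sigma^{\otimes m}$ as references. An admissible $m$-output $\tau$ has exactly these marginals, and $N_{p,q,\theta}(\tau)\le1$ by Theorem~\ref{thm:basic}(i). So~\eqref{eq:test} holds with $h=1$.

\smallskip
\emph{Case (c).} By Theorem~\ref{thm:basic}, every local output $\tau$ of $\rho^{\otimes n}$ together with a separable state satisfies $\Theta(\rho)\subseteq\Theta(\tau)$. So the preceding argument, with $p=q=2$, applies to $\Fsr$.

\smallskip
\emph{Case (b).} Fix $\lambda$ with $\mu(\rho)<\lambda<\mu(\sigma)$. Let $x,y$ be hermitian maximizers in~\eqref{eq:mu} for $\sigma$, with signs chosen so that $W=x\otimes y$ has $\tr\sigma W=\mu(\sigma)$. For $S\subseteq[m]$, let $x_S$ be the tensor product of $x$ on $S$ and $I$ elsewhere, and define $y_S$ likewise. Let $\tau=\Phi\otimes\Psi(\rho^{\otimes n})$ be admissible. By~\eqref{eq:degree} and Cauchy--Schwarz,
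\[
\tr\tau(I+tW)^{\otimes m}\le\sqrt{Z_AZ_B},\qquad Z_A=\sum_St^{|S|}Q_\lambda(\Phi^*x_S),\quad Z_B=\sum_St^{|S|}Q_\lambda(\Psi^*y_S).
\]
We bound $Z_A$ by combining two estimates. First, by~\eqref{eq:contr}, for every $s\ge0$,
\begin{equation}\label{eq:first}
\sum_Ss^{|S|}Q_1(\Phi^*x_S)\le(1+s)^m.
\end{equation}

The second estimate limits the weight that the operators $\Phi^*x_S$ can put on small sets $J$. Let $x=\sum_ax(a)\Pi_a$ be the spectral decomposition, which has at most $D$ terms. Put $\nu(a)=\tr\sigma_{A'}\Pi_a>0$ and $v=\sum_a\nu(a)x(a)^2>0$. For a string $u$ of length $m$, let $\Pi_u$ and $\nu(u)$ be the corresponding products. Since $x$ has mean zero, the functions $v^{-|S|/2}\prod_{i\in S}x(u_i)$ are orthonormal in $L_2(\nu^{\otimes m})$.

Consider the positive semi-definite quadratic form $g\mapsto Q_t\big(\Phi^*\sum_ug(u)\Pi_u\big)$ on this space. The sum of its values on an orthonormal set is at most its trace. We compute the trace in the basis of normalized point masses. Admissibility gives $\tr\rho_A^{\otimes n}\Phi^*\Pi_u=\nu(u)$, so for $t\le1/(2C)$ Lemma~\ref{lem:small} yields
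\begin{equation}\label{eq:second}
\sum_Sv^{-|S|}Q_t(\Phi^*x_S)\le\sum_u\frac{Q_t(\Phi^*\Pi_u)}{\nu(u)}\le\sum_u\nu(u)^{1-2Ct}\le D^{2Ctm}.
\end{equation}
The last step uses concavity.

Assume also that $t<\lambda$. Define $\eta\in(0,1)$ by $t^\eta=\lambda$, and put $s=(tv^\eta)^{1/(1-\eta)}$. Then
\[
t^{|S|}\lambda^{|J|}=\big(s^{|S|}\big)^{1-\eta}\big(v^{-|S|}t^{|J|}\big)^\eta.
\]
H\"older's inequality for the sum over $(S,J)$, together with~\eqref{eq:first} and~\eqref{eq:second}, gives
\[
Z_A\le(1+s)^{(1-\eta)m}D^{2C\eta tm}\le\exp\big(m(s+2C\eta t\ln D)\big).
\]
As $t\downarrow0$ we have $\eta\to0$ and $s/t=(\lambda v^\eta)^{1/(1-\eta)}\to\lambda$. None of these parameters depends on $m$, $n$ or $\Phi$. The same argument bounds $Z_B$, so~\eqref{eq:test} holds with $h=\lambda$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that $F_{m,k_m}(\rho\to\sigma)\ge2^{-o(m)}$ with $k_m=o(m)$, along some sequence $m\to\infty$. Then
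\[
\E(\rho)\subseteq\E(\sigma),\qquad\mu(\rho)\ge\mu(\sigma),\qquad\R(\rho)\subseteq\R(\sigma),\qquad\RCB(\rho)\subseteq\RCB(\sigma).
\]
\end{corollary}

\begin{proof}
The first two claims follow from Theorem~\ref{thm:main}, and the third is the face $\theta=0$ of the first. If $\rho$ is not a product, the fourth follows from Theorem~\ref{thm:CB} in the appendix. If $\rho$ is a product, then $\mu(\sigma)=0$, so $\sigma$ is a product too. Both ribbons are then the whole region $1\le p\le q'$ \cite[Section 4.1]{DB}.
\end{proof}

Since $F_{1,0}=1$ implies $F_{m,0}=1$ for all $m$, this corollary contains~\eqref{eq:DB}.

\section{Some examples}\label{sec:ex}

Let $\psi$ be the projection onto $d^{-1/2}\sum_i\ket{ii}$, where $d\ge2$. For $0\le\alpha\le1$ consider the isotropic state
\[
\rho_d^{(\alpha)}=\alpha\psi+(1-\alpha)\frac{I}{d^2}=\frac{I+\alpha W}{d^2},\qquad W=d^2\psi-I.
\]
It is separable exactly when $\alpha\le1/(d+1)$, and $\tr\rho_d^{(\alpha)}W=(d^2-1)\alpha$.

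Let $P_0=I,P_1,\dots,P_{d^2-1}$ be hermitian operators with $\tr P_iP_j=d\,\delta_{ij}$. With $\mathbb S$ the swap operator, we have the standard identities
\[
\sum_{j\ge1}P_j\otimes P_j^T=W,\qquad\sum_{j\ge1}P_j\otimes P_j=d\,\mathbb S-I,\qquad\sum_{j\ge1}P_j^2=(d^2-1)I.
\]

\subsection{Isotropic states}

For this $W$ the product test can be bounded with no error term and no assumption on the marginals.

\begin{lemma}\label{lem:iso}
Let $\tau$ be a state of $m$ pairs of $d$-dimensional registers, let $\theta\in\Theta(\tau)$, and let $0\le t\le1/(d+1)$. Then
\[
\tr\tau(I+tW)^{\otimes m}\le\big(1+t(d^2-1)(d+1)^{-\theta}\big)^m.
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:basic} and continuity, we may add a little local depolarizing noise and assume that the marginals of $\tau$ have full rank. We take them as references. For complex $a$,
\[
(I+aW)^{\otimes m}=\sum_{\mathbf j}a^{|\mathbf j|}P_{\mathbf j}\otimes P_{\mathbf j}^T,\qquad P_{\mathbf j}=P_{j_1}\otimes\dots\otimes P_{j_m}.
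\]
For hermitian $P$ we have $\|P\|_{2,\omega}^2\le\tr\omega P^2$. Hence, for every reference $\omega$,
\[
\sum_{\mathbf j}|a|^{|\mathbf j|}\|P_{\mathbf j}\|_{2,\omega}^2\le\big(1+(d^2-1)|a|\big)^m.
\]
If $|a|\le1$, then for every state $\xi$,
\[
\sum_{\mathbf j}|a|^{|\mathbf j|}|\tr\xi P_{\mathbf j}|^2=\tr(\xi\otimes\xi)\big((1-|a|)I+d|a|\,\mathbb S\big)^{\otimes m}\le\big(1+(d-1)|a|\big)^m.
\]
The same estimates hold for the transposes. By~\eqref{eq:proj} with Cauchy--Schwarz, and by Lemma~\ref{lem:dual}, the two right-hand sides bound $N_{2,2}^*$ and $\Ncl^*$ of $(I+aW)^{\otimes m}$, respectively. Take the analytic family given by $a=t(d+1)^{z-\theta}$. The first bound on $\operatorname{Re}z=0$ and the second on $\operatorname{Re}z=1$ both equal the bound in the statement. Since $N_{2,2,\theta}(\tau)\le1$, the duality theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm:theta}
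$\Theta(\rho_d^{(\alpha)})=\{\theta\in[0,1]:\ \alpha\le(d+1)^{-\theta}\}$.
\end{theorem}

\begin{proof}
The inclusion $\subseteq$ is Lemma~\ref{lem:iso} with $m=1$. For the converse, write $X=\sum_jx_jP_j$ and $Y=\sum_jy_jP_j^T$. For complex $a$,
\[
\tr\frac{I+aW}{d^2}(X\otimes Y)=x_0y_0+a\sum_{j\ge1}x_jy_j.
\]
We have $\|X\|_{2,I/d}^2=\sum_j|x_j|^2$. For the uniform measure $e$ on pure states,
\[
|X|_e^2=\frac{|\tr X|^2+\tr X^\dagger X}{d(d+1)}=|x_0|^2+\frac1{d+1}\sum_{j\ge1}|x_j|^2.
\]
Thus $(I+aW)/d^2$ has $N_{2,2}\le1$ when $|a|\le1$, and $\Ncl\le1$ when $|a|\le1/(d+1)$. If $\alpha\le(d+1)^{-\theta}$, the family $a=\alpha(d+1)^{\theta-z}$ meets both boundary conditions. Now use Theorem~\ref{thm:basic}(ii).
\end{proof}

This gives a sharp threshold for preparing $(\rho_d^{(\beta)})^{\otimes m}$ from unlimited copies of $\rho_d^{(\alpha)}$ and shared randomness. If $\beta\le\max\{\alpha,1/(d+1)\}$, no communication is needed. Otherwise condition (c) of Theorem~\ref{thm:main} holds, and any fixed positive fidelity requires a number of qubits linear in $m$. For $d=2$ and $\beta=1$, this extends the two-way lower bound of~\cite{KL} for depolarized pairs to every $\alpha<1$ and to quantum messages.

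\subsection{The optimal fidelity of purification}

Let $f_\alpha=\tr\psi\rho_d^{(\alpha)}=(1+(d^2-1)\alpha)/d^2$.

\begin{theorem}\label{thm:exact}
Let $1/(d+1)\le\alpha<\beta<1$, and suppose that
\[
\frac{f_\beta}{1-f_\beta}\le(d+1)^2\frac{f_\alpha}{1-f_\alpha}.
\]
Then for every $m$,
\[
\Fsr_{m,0}\big(\rho_d^{(\alpha)}\to\rho_d^{(\beta)}\big)=\Big(\sqrt{f_\alpha f_\beta}+\sqrt{(1-f_\alpha)(1-f_\beta)}\Big)^m.
\]
\end{theorem}

\begin{proof}
Outputting $m$ copies of the resource achieves this value. For the upper bound put
\[
g=\sqrt{\frac{f_\beta(1-f_\alpha)}{f_\alpha(1-f_\beta)}}\in[1,d+1],\qquad t=\frac{g-1}{g+d^2-1}\in\Big[0,\frac1{d+1}\Big].
\]
Then $I+tW$ is a positive multiple of $G=g\psi+(I-\psi)$. Define $\theta\in[0,1]$ by $\alpha=(d+1)^{-\theta}$. By Theorems~\ref{thm:basic} and~\ref{thm:theta}, every output $\tau$ has $\theta\in\Theta(\tau)$. Lemma~\ref{lem:iso} therefore gives $\tr\tau G^{\otimes m}\le(\tr\rho_d^{(\alpha)}G)^m$. By~\eqref{eq:fid}, the squared fidelity is at most the $m$-th power of
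\[
(gf_\alpha+1-f_\alpha)(f_\beta/g+1-f_\beta)=\Big(\sqrt{f_\alpha f_\beta}+\sqrt{(1-f_\alpha)(1-f_\beta)}\Big)^2.\qedhere
\]
\end{proof}

For $m=1$ and $\alpha\ge1/(d+1)$, Lemma~\ref{lem:iso} also gives $\tr\psi\tau\le f_\alpha$ for every such output. So the lower value $1-3\epsilon/4$ in~\cite{AY} is the optimum when $\epsilon=1-\alpha\le2/3$.

\subsection{A transformation that earlier measures allow}

Fix $1/3<\alpha<1$, and let $\theta=\log_3(1/\alpha)$. Let $\rho$ be the tensor product of $\rho_2^{(\alpha)}$ with one uniformly random shared bit. Let $\sigma=\rho_d^{(\beta)}$, where $\beta=2(d+1)^{-\theta}$ and $d$ is large.

Because of the shared bit, the tensorizing maximal correlations of~\cite{B13,GT} all equal $1$ on $\rho$. Testing on the event that this bit is $0$ shows that $N_{p,q}(\rho)\ge2^{1/p-1/q'}$. So $\R(\rho)$ and its subset $\RCB(\rho)$ reduce to the diagonal. The maximal entanglement of $\rho$ is positive \cite[Theorem 6]{B14}, whereas that of $\sigma$ is at most its maximal correlation $\beta$, which tends to $0$. For large $d$, then, none of these measures forbids transforming $\rho$ into $\sigma$.

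However, $\theta\in\Theta(\rho)\setminus\Theta(\sigma)$ by Theorems~\ref{thm:basic} and~\ref{thm:theta}. By Theorem~\ref{thm:main}, even one copy of $\sigma$ cannot be approximated arbitrarily well without communication, and $m$ copies require linear communication.

\section{Conclusion}

We have shown that every violation of the ribbon inclusion forces linear communication, with an exponentially small fidelity below some positive rate. The same holds for the extended ribbon and for the maximal correlation $\mu$.

Our conditions are sufficient for such a converse, and we do not claim that they are necessary. The proof of case (b) uses hermitian maximizers, and it does not cover the non-symmetric maximal correlations of~\cite{B13,GT}. It remains to decide whether these also have strong converses, and whether Theorem~\ref{thm:exact} holds beyond the stated range of $\beta$.

\appendix

\section{The completely bounded ribbon}\label{app:CB}

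We recall the definition from~\cite{DB}. Let
\[
\widetilde\rho=(\rho_A^{-1/2p}\otimes\rho_B^{-1/2q})\,\rho\,(\rho_A^{-1/2p}\otimes\rho_B^{-1/2q}),\qquad\Omega(X)=\tr_A\big(\widetilde\rho\,(X^T\otimes I)\big).
\]
Then $\RCB(\rho)$ consists of the pairs $1\le p\le q'<\infty$ with $\|\Omega\|_{{\rm CB},p\to q'}\le1$. In this norm the auxiliary register may carry any Schatten exponent~\cite{Pis98}, and we choose $q'$. For $p<q'$ and $1/r=1/p-1/q'$, membership in $\RCB(\rho)$ then implies, for every operator $X$ on $\mathbb C^2\otimes\mathcal H_A$,
\begin{equation}\label{eq:CB}
\|(\mathrm{id}\otimes\Omega)(X)\|_{q'}\le\sup_{\|U\|_{2r},\|V\|_{2r}\le1}\|(U\otimes I)X(V\otimes I)\|_p.
\end{equation}
Bardet and Rouz\'e~\cite{BR} found an obstruction to completely bounded hypercontractivity with constant one for quantum Markov semigroups. The following is its counterpart for arbitrary states.

\begin{theorem}\label{thm:CB}
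If $\rho$ is not a product state, then $\RCB(\rho)=\{(p,p):p\ge1\}$.
\end{theorem}

\begin{proof}
Let $p<q'$, so that $1<r<\infty$. Put $a=(\rho_A^T)^{1/p}$ and $b=\Omega(a)=\rho_B^{1/q'}$. There is $Z$ with $\tr a^{p-1}Z=0$ and $Y:=\Omega(Z)\ne0$. Otherwise $\Omega(Z)=\tr(a^{p-1}Z)\,b$ for all $Z$, and $\rho$ would be a product. We show that~\eqref{eq:CB} fails for small $\epsilon>0$ and
\[
X=\ket0\bra0\otimes a+\epsilon\ket1\bra0\otimes Z.
\]
The square of the left side of~\eqref{eq:CB} is
\[
\big(\tr(b^2+\epsilon^2Y^\dagger Y)^{q'/2}\big)^{2/q'}=1+\epsilon^2\tr(b^{q'-2}Y^\dagger Y)+O(\epsilon^4),
\]
and the coefficient of $\epsilon^2$ is positive.

To bound the right side we may drop $V$, since $\|V\|_\infty\le1$. Let $H=U^\dagger U$. Then $H_{00}^r+H_{11}^r\le1$ and $|H_{01}|^2\le H_{00}H_{11}$. If $H_{00}<1/2$, then for small $\epsilon$,
\[
\|(U\otimes I)X\|_p\le\sqrt{H_{00}}+\epsilon\|Z\|_p\le1.
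\]
If $H_{00}\ge1/2$, write
\[
\|(U\otimes I)X\|_p^2=H_{00}\big(\tr(a^2+\Delta)^{p/2}\big)^{2/p},\qquad
\Delta=\frac{\epsilon H_{01}aZ+\epsilon H_{10}Z^\dagger a+\epsilon^2H_{11}Z^\dagger Z}{H_{00}}.
\]
The factor multiplying $H_{00}$ is $1+\tr(a^{p-2}\Delta)+O(\|\Delta\|^2)$. By the choice of $Z$, the terms linear in $\epsilon$ vanish in this trace. Also $\|\Delta\|^2=O(\epsilon^2H_{11})$. So, for a constant $K$ independent of $U$, H\"older's inequality gives
\[
\|(U\otimes I)X\|_p^2\le H_{00}+K\epsilon^2H_{11}\le\big(1+(K\epsilon^2)^{r'}\big)^{1/r'}=1+o(\epsilon^2),
\]
because the conjugate exponent $r'$ exceeds $1$. This contradicts~\eqref{eq:CB}.
\end{proof}

Since $\R(\rho_2^{(\alpha)})$ contains all $(p,q')$ with $\alpha^2(q'-1)\le p-1\le q'-1$ \cite{King,DB}, the two ribbons differ for every $0<\alpha<1$.

Theorem~\ref{thm:CB} also applies to classical states, so it corrects the assertion in \cite[Remark 8 and Theorem 18]{DB} that the ribbons coincide for them. In the proof given there, the diagonalizing unitaries depend on the operator over which an infimum is taken, so they cannot be fixed in advance. That assertion is not used in this paper or in the proof of~\eqref{eq:DB}.

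\begin{thebibliography}{99}\small

\bibitem{AG} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, Ann. Probab. 4 (1976).

\bibitem{AY} A. Ambainis and K. Yang, Towards the classical communication complexity of entanglement distillation protocols with incomplete information, arXiv:quant-ph/0207090.

\bibitem{BR} I. Bardet and C. Rouz\'e, Hypercontractivity and logarithmic Sobolev inequality for non-primitive quantum Markov semigroups and estimation of decoherence rates, Ann. Henri Poincar\'e 23 (2022).

\bibitem{B13} S. Beigi, A new quantum data processing inequality, J. Math. Phys. 54, 082202 (2013).

\bibitem{B14} S. Beigi, Maximal entanglement -- a new measure of entanglement, arXiv:1405.2502.

\bibitem{BL} J. Bergh and J. L\"ofstr\"om, \emph{Interpolation Spaces}, Springer, 1976.

\bibitem{DB} P. Delgosha and S. Beigi, Impossibility of local state transformation via hypercontractivity, arXiv:1307.2747. Statement numbers refer to the arXiv text.

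\bibitem{DY} Y. Dong and P. Yao, Communication complexity of common randomness generation with isotropic states (2024).

\bibitem{GT} I. George and M. Tomamichel, A unified approach to quantum contraction and correlation coefficients, arXiv:2505.15281.

\bibitem{Hay} M. Hayashi, Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing, J. Phys. A 35 (2002).

\bibitem{KA} S. Kamath and V. Anantharam, On non-interactive simulation of joint distributions, arXiv:1505.00769.

\bibitem{King} C. King, Hypercontractivity for semigroups of unital qubit channels, arXiv:1210.8412.

\bibitem{Kremer} I. Kremer, \emph{Quantum Communication}, Master's thesis, Hebrew University of Jerusalem, 1995.

\bibitem{KL} S. Kundu and O. Lalonde, Non-local games and communication complexity with noisy entanglement, arXiv:2609.05122.

\bibitem{LCCV} J. Liu, T. A. Courtade, P. Cuff and S. Verd\'u, Smoothing Brascamp--Lieb inequalities and strong converses for common randomness generation, arXiv:1602.02216.

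\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Piani} M. Piani, Relative entropy of entanglement and restricted measurements, Phys. Rev. Lett. 103, 160504 (2009).

\bibitem{Pis98} G. Pisier, Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps, Ast\'erisque 247 (1998).

\bibitem{Pis12} G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49 (2012).

\bibitem{QY} M. Qin and P. Yao, Decidability of fully quantum nonlocal games with noisy maximally entangled states, arXiv:2211.10613.

\bibitem{Wit} H. S. Witsenhausen, On sequences of pairs of dependent random variables, SIAM J. Appl. Math. 28 (1975).

\bibitem{Yao} A. C.-C. Yao, Quantum circuit complexity, Proc. 34th FOCS (1993).

\end{thebibliography}

\end{document}
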